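# Exactly Optimal Aggregation of Stale Gradients

Claude

*Autonomous unpublished manuscript*

## 1 Motivation and Background

A synchronous parameter server runs at the speed of its slowest worker. Backup workers [5] avoid the wait by discarding late gradients. Wang, Ma and Jin [19] proposed to wait for the first $k$ of $n$ workers and add the late gradients to later updates. They proved convergence under bounded generalized curvature when the stale weights are small. In their experiments, 25% stale workers helped and 50% hurt. They left three questions open: the best weights, the resulting convergence rate, and the best fraction of stale workers.

Without staleness, the best rates are known exactly. For condition number $\kappa$, the rate is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ on quadratics [11, 13]. It is $1-1/\sqrt\kappa$ on smooth strongly convex functions [6, 18], where even the minimax error at each horizon is known [6, 16]. Under conditions close to bounded generalized curvature, gradient descent is optimal [8].

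With staleness, the optimality results we know hold only up to constants or logarithms in the running time. They cover a single delayed oracle [2, 20], workers of different speeds [17], and backup workers [3]. Such results cannot identify the best fraction under one-step staleness, because all the competing choices are within a constant factor of each other. Zhang and Jaillet [21] give upper bounds in terms of averaged update periods for saddle problems. Control methods have been used to design momentum for a delayed gradient [9, 14].

This paper answers the three questions for workers that hold different parts of the objective.

- **Weights.** For every schedule in which each worker runs one job at a time, the minimax error is given *exactly* by a convex program with two variables per job. Its solution gives an optimal aggregation rule (Theorem 1).
- **Rate.** For pipelined workers with arbitrary latencies, the optimal linear rate is the root of one explicit scalar equation (Theorem 2).
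- **Fraction.** On ill-conditioned smooth problems, making a fixed fraction $q$ of the workers one step stale multiplies the optimal number of iterations by $\sqrt{1+3q+q(1-q)/3}$ (Theorem 4).

The lower bounds apply to all deterministic algorithms.

Several tools come from earlier work. Our smooth hard functions adapt those of Drori and Taylor [6], and the duality between methods and instances follows performance estimation [7]. The estimator in Theorem 1 is a form of set-membership filtering [4]. The messages in Theorem 2 resemble the scattering variables used for delayed control [1] and delayed distributed optimization [10], and its projection step resembles Spingarn's method [15].

## 2 Theoretical Analysis

### 2.1 Setting

The server minimizes $f=f_1+\dots+f_n$ on $\mathbb R^N$. Each $f_j$ is continuously differentiable, and only worker $j$ can evaluate $\nabla f_j$. The server knows curvature bounds $a_j<b_j$. Put $\ell_j=b_j-a_j$, assume $\mu=\sum_j a_j>0$, and write
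$$f_j(w)=\tfrac{a_j}{2}\|w\|^2+\ell_j\varphi_j(w).$$
A gradient of $f_j$ determines the gradient of $\varphi_j$ at the same point. Let $w^*$ be a stationary point of $f$ and let $p_j^*=\nabla\varphi_j(w^*)$. Then
$$\mu w^*+\sum_j\ell_jp_j^*=0.\tag{1}$$

**Definition 1.** *Worker Types.* Worker $j$ has

- *type G* if $\nabla f_j(w)-\nabla f_j(w^*)=H_j(w)(w-w^*)$, where $H_j(w)$ is symmetric with eigenvalues in $[a_j,b_j]$;
- *type S* if $\varphi_j$ is convex with 1-Lipschitz gradient;
- *type Q* if it has type S and $f_j$ is quadratic.

Type G is the generalized curvature condition of [19, 22], with no convexity assumed. Type S implies type G. In all cases $\langle\nabla f(w),w-w^*\rangle\ge\mu\|w-w^*\|^2$, so $w^*$ is the unique minimizer.

For a fixed worker, put $\tilde g(x)=\nabla\varphi_j(x)-p_j^*$ and $\tilde y(x)=x-w^*-\tilde g(x)$. A scaled reflection maps a vector to any vector that is no longer, so type G is equivalent to
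$$\|x-w^*-2\tilde g(x)\|\le\|x-w^*\|,\quad\text{that is,}\quad\langle\tilde g(x),\tilde y(x)\rangle\ge0.\tag{2}$$

For type S, put $\psi(x)=\varphi_j(x)-\varphi_j(w^*)-\langle p_j^*,x-w^*\rangle-\frac12\|\tilde g(x)\|^2$. The standard inequality [12]
$$\varphi_j(x')\ge\varphi_j(x)+\langle\nabla\varphi_j(x),x'-x\rangle+\tfrac12\|\nabla\varphi_j(x')-\nabla\varphi_j(x)\|^2$$
gives
$$0\le\psi(x)\le\langle\tilde g(x),\tilde y(x)\rangle,\qquad\psi(x)-\psi(x')\le\langle\tilde g(x),\tilde y(x)-\tilde y(x')\rangle.\tag{3}$$

**Definition 2.** *Schedule and Minimax Error.* Time runs in ticks $0,\dots,T$. A *schedule* is a finite set of jobs $J=(j,s,r)$ with $0\le s<r\le T$. The server sends a point $x_J$ to worker $j$ at tick $s$ and receives $\nabla f_j(x_J)$ at tick $r$. Within a tick it receives before it sends. At tick $T$ it outputs $\hat w$. The *minimax error* is
$$\mathcal E=\inf_{\text{algorithms}}\ \sup_{N,\,f_1,\dots,f_n}\frac{\|\hat w-w^*\|}{\|w^*\|}.$$
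The infimum is over deterministic algorithms that know the schedule, types and bounds. The supremum is over instances of those types with $w^*\ne0$.

The origin serves as the initial model. A lost or dropped gradient is a job missing from the schedule.

### 2.2 Hard Functions

We build instances on finite or square-summable sequences $(x_0,x_1,\dots)$. The vectors $x_{\ge r}$ and $x_{[s,r)}$ keep the indicated coordinates of $x$ and set the others to zero. Let $V_t=\{x:x_{\ge t}=0\}$. The first lemma is the usual resisting oracle argument [11].

**Lemma 1.** *Suppose an instance satisfies $\nabla\varphi_j(V_s)\subset V_r$ for every job $(j,s,r)$. Then $\mathcal E\ge\|w^*_{\ge T}\|/\|w^*\|$.*

*Proof.* Assume $w^*_{\ge T}\neq0$, and restrict the functions to $V_T+\mathbb Rw^*\cong\mathbb R^{T+1}$. This preserves the types, the minimizer and the inclusions.

Given an algorithm and a large $N$, we build a matrix $O$ with orthonormal columns $o_0,\dots,o_T\in\mathbb R^N$. Choose $o_t$ at the end of tick $t$, orthogonal to all points sent so far. Choose $o_T$ orthogonal to $\hat w$ as well.

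The functions $\frac{a_j}2\|x\|^2+\ell_j\varphi_j(O^\top x)$ have the required types, and their sum has minimizer $Ow^*$. A point $x$ sent at tick $s$ has $O^\top x\in V_s$. Its gradient therefore depends only on $o_0,\dots,o_{r-1}$, which are chosen before the answer is due. So the construction is consistent. Finally, $\hat w\perp o_T$ gives $\|\hat w-Ow^*\|\ge\|w^*_{\ge T}\|$. □

**Lemma 2.** *Let $w^*,p$ be sequences and let $s_1<r_1\le s_2<\dots\le s_K<r_K$. Let $\xi_i$ be supported on $[s_i,r_i)$, and put*
$$h_i=\xi_i+p_{\ge r_i},\qquad\delta_i=\langle h_i,w^*-h_i\rangle,\qquad\eta_i=\langle\xi_i,\xi_i-p\rangle.$$
*Suppose $\eta_i\ge0$ and $\delta_i\ge\sum_{m>i}\eta_m$ for all $i$. Then there is a convex $\varphi$ with 1-Lipschitz gradient such that $\nabla\varphi(w^*)=p$ and $\nabla\varphi(V_{s_i})\subset V_{r_i}$ for all $i$.*

*Proof.* Let $\nu_i=\sum_{m>i}\eta_m$ and $c_i=\delta_i-\nu_i\ge0$. Set $h_{K+1}=0$ and $c_{K+1}=0$. For a probability vector $\lambda\in\mathbb R^{K+1}$, write $h_\lambda=\sum_i\lambda_ih_i$. Define
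$$\varphi(x)=\langle p,x\rangle+\max_\lambda\Big\{\langle h_\lambda,w^*-x\rangle-\tfrac12\|h_\lambda\|^2-\sum_i\lambda_ic_i\Big\}.$$
The maximum is the conjugate of a 1-strongly convex function, evaluated at $w^*-x$. Hence $\varphi$ is convex with 1-Lipschitz gradient $p-h_\lambda$, where $\lambda$ is any maximizer. At $x=w^*$ the last vertex is a maximizer, so $\nabla\varphi(w^*)=p$.

Let $x\in V_{s_i}$, and let $\lambda$ be best among vectors supported on $\{1,\dots,i\}$. For $m\ge i$ we have $h_m\perp x$. The partial derivative of the bracket in $\lambda_m$ is therefore $\sum_{l\le i}\lambda_lD_{ml}$, where $D_{ml}=\langle h_m,w^*-h_l\rangle-c_m$.

If $l<m$, then $h_l$ agrees with $p$ on the support of $h_m$. For $m\le K$ this gives $D_{ml}=\delta_m+\eta_m-c_m=\nu_{m-1}$, and also $D_{K+1,l}=0=\nu_K$. Moreover $D_{ii}=\nu_i$.

Thus the derivative is at least $\nu_i$ for $m=i$ and at most $\nu_i$ for $m>i$. By concavity, $\lambda$ is a maximizer over the whole simplex. Since $p-h_l\in V_{r_i}$ for $l\le i$, the gradient lies in $V_{r_i}$. □

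**Lemma 3.** *Let $s_i<r_i$ for $i=1,\dots,K$, with both sequences increasing. Suppose $\|(w^*-2p)_{\ge r_i}\|<\|w^*_{\ge s_i}\|$ for all $i$. Then there is a smooth $\varphi$ satisfying (2) such that $\nabla\varphi(w^*)=p$ and $\nabla\varphi(V_{s_i})\subset V_{r_i}$ for all $i$.*

*Proof.* Put $u=w^*-2p$ and $u_i=u_{[r_i,r_{i+1})}$, with $r_{K+1}=\infty$. Choose $\zeta>0$ such that $\|u_{\ge r_i}\|+2\zeta\le\|w^*_{\ge s_i}\|$ for all $i$. Take a smooth $\omega:\mathbb R\to[0,1]$ with $\omega(0)=1$ that vanishes on $[1,\infty)$. Put $\omega_i(x)=\omega(\|x_{\ge s_i}\|^2/\zeta^2)$, and choose $\varepsilon>0$ with $\varepsilon\sum_i\sup\|\nabla\omega_i\|\le\zeta$. Define
$$F(x)=\varepsilon\sum_i\omega_i(x)\sin\frac{\langle u_i,x\rangle}{\varepsilon},\qquad\varphi(x)=\tfrac14\|x\|^2-\tfrac12\langle u,x\rangle+\tfrac12F(x).$$

If $\|x_{\ge s_i}\|\ge\zeta$ for all $i$, then $\nabla F(x)=0$. This covers $x=w^*$, so $\nabla\varphi(w^*)=p$, and (2) becomes $\|\nabla F(x)\|\le\|x-w^*\|$. For any other $x$, let $i$ be the first index with $\|x_{\ge s_i}\|<\zeta$. Then
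$$\|\nabla F(x)\|\le\|u_{\ge r_i}\|+\zeta\le\|w^*_{\ge s_i}\|-\zeta\le\|x-w^*\|.$$

Now let $x\in V_{s_i}$. The terms of $F$ with index at least $i$ contribute exactly $u_{\ge r_i}$ to $\nabla F(x)$. The other terms contribute vectors in $V_{r_i}$. Hence $\nabla\varphi(x)\in V_{r_i}$. □

### 2.3 Arbitrary Schedules

Call a schedule *serial* if the intervals $[s,r)$ of each worker's jobs are disjoint. Different workers may overlap in any way, and the stragglers may change over time. Every run of the first-$k$-of-$n$ protocol is serial.

Give each job two weights $\alpha_J,\beta_J$. Let $B_J$ be the sum of $\alpha$ over the earlier jobs of the same worker. Let $\mathcal K$ be the cone defined by $\alpha_J\ge0$ and $0\le\beta_J\le B_J$, with $\beta_J=0$ for workers of type G. For scalars $x,p_1,\dots,p_n$, define
$$R_t(x,p)=x^2-\sum_{J:\,r\le t}\ell_j\alpha_J\,p_j(x-p_j)-\sum_{J:\,s\le t<r}\ell_j\frac{(\alpha_Jx+\beta_Jp_j)^2}{4(\alpha_J+\beta_J)},\tag{4}$$
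where $J=(j,s,r)$ and $0/0=0$. This expression is concave in the weights. It is convex in $p$ because $\beta_J\le B_J$. Put
$$v_t(\alpha,\beta)=\inf\Big\{R_t(1,p):\ \mu+\sum_j\ell_jp_j=0\Big\}.$$
Each $v_t$ is concave, so the following is a convex program:
$$\Gamma=\max\{v_T:\ (\alpha,\beta)\in\mathcal K,\ v_0\ge0,\dots,v_{T-1}\ge0\}.\tag{5}$$

Zero weights are feasible, so $\Gamma\ge1$. The feasible set is bounded. To see this, fix an admissible $p$ and induct on start times: $\beta_J$ is bounded by earlier weights, and then $R_s(1,p)\ge0$ bounds $\alpha_J$. Each $v_t$ is upper semicontinuous, so the maximum is attained.

**Theorem 1.** *For every serial schedule and every assignment of types G and S to the workers,*
$$\mathcal E=\Gamma^{-1/2}.$$
*This error is attained by a method whose queries and output are fixed linear combinations of the gradients received.*

*Proof.* **The method.** Take feasible weights. Write $A_J=\alpha_J+\beta_J$, and ignore jobs with $A_J=0$. Let $Z$ be the space of tuples $\omega=(x,p_1,\dots,p_n)$ of vectors in $\mathbb R^N$ with $\mu x+\sum_j\ell_jp_j=0$. By (1), it contains $\omega^*=(w^*,p_1^*,\dots,p_n^*)$.

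Extend $R_t$ to $Z$ by summing over coordinates. Then $R_t\ge0$ for $t<T$, and $R_T(\omega)\ge v_T\|x\|^2$. Define
$$\sigma_J(\omega)=\alpha_Jx+\beta_Jp_j,\qquad\sigma_J'(\omega)=\sigma_J(\omega)-2A_Jp_j.$$

The server keeps an estimate $\omega_t\in Z$ and one vector $\bar y_j$ per worker, all initially zero. Write $g_J=\nabla\varphi_j(x_J)$. At tick $t$ it does the following.

1. If $t\ge1$, it takes $\omega_t$ to be the least-norm minimizer over $Z$ of
$$F_t(\omega)=R_{t-1}(\omega-\omega_{t-1})+\sum_{J:\,r=t}\frac{\ell_j}{4A_J}\big\|\sigma_J'(\omega)-\sigma_J(\omega_s)+2A_Jg_J\big\|^2.$$
2. For each returning job, it sets
$$\bar y_j\leftarrow\frac{(B_J-\beta_J)\bar y_j+A_J(x_J-g_J)}{B_J+\alpha_J}.$$
3. For each starting job, it sends $x_J=(\sigma_J(\omega_t)+\beta_J\bar y_j)/A_J$.

The output is the first component of $\omega_T$. All these operations are linear with scalar coefficients.

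**Upper bound.** Let $\bar\psi_j$ average the values $\psi(x_J)$ with the same coefficients as $\bar y_j$, taking $\psi=0$ for type G. Let $B_j(t)$ be the sum of $\alpha$ over the jobs of worker $j$ returned by tick $t$. At the end of tick $t$, put
$$\Phi_t=R_t(\omega_t-\omega^*)+\sum_{J:\,s\le t<r}\frac{\ell_j}{4A_J}\|\sigma_J(\omega_s-\omega^*)\|^2+\sum_j\ell_jB_j(t)\bar\psi_j.$$
A job starting at $t$ contributes opposite amounts to the first two terms. In particular $\Phi_0=\|w^*\|^2$.

We have $\|\sigma_J'\|^2-\|\sigma_J\|^2=-4A_J\alpha_J\langle p_j,x-p_j\rangle$. So the quadratic part of $F_t$ is $R_t^-$, the form $R_t$ without the jobs starting at $t$. Since $F_t\ge0$ and $\omega_t$ minimizes it,
$$R_t^-(\omega_t-\omega^*)\le F_t(\omega^*).\tag{6}$$

Consider a returning job. Write $\tilde\sigma=\sigma_J(\omega_s-\omega^*)$ and $\tilde g=\tilde g(x_J)$. Let $\hat y=\bar y_j-(w^*-p_j^*)$, with $\bar y_j$ and $\bar\psi_j$ taken before step 2. Step 3 gives $\tilde\sigma=A_J(x_J-w^*)-\beta_J\hat y$. By (3), or by (2) for type G,
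$$\frac{\|\tilde\sigma-2A_J\tilde g\|^2-\|\tilde\sigma\|^2}{4A_J}=-\langle\tilde g,A_J\tilde y(x_J)-\beta_J\hat y\rangle\le\beta_J\bar\psi_j-A_J\psi(x_J).$$
The job's term in $F_t(\omega^*)$ is $\ell_j\|\tilde\sigma-2A_J\tilde g\|^2/(4A_J)$. Step 2 increases $B_j\bar\psi_j$ by exactly $A_J\psi(x_J)-\beta_J\bar\psi_j$. Together with (6), this gives $\Phi_t\le\Phi_{t-1}$. Therefore
$$v_T\|\hat w-w^*\|^2\le\Phi_T\le\|w^*\|^2.\tag{7}$$

**Lower bound.** We turn the multipliers of (5) into a hard instance. For $0<\varepsilon\le1$, add $\varepsilon\sum_jp_j^2$ to every $R_t(1,p)$, and also add $\varepsilon\sum_J\ell_j\alpha_J$ to $R_T(1,p)$. Call the resulting quantities $R_t^\varepsilon$, $v_t^\varepsilon$ and $\Gamma_\varepsilon$.

The feasible sets are bounded uniformly in $\varepsilon$, by the earlier argument. Take a convergent sequence of maximizers as $\varepsilon\to0$, and pass to the limit for each fixed $p$. This gives $\limsup\Gamma_\varepsilon\le\Gamma$. So it suffices to prove $\mathcal E^2\ge1/\Gamma_\varepsilon$.

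Let $z=(\alpha,\beta)$ solve the perturbed program. Zero weights satisfy its constraints $v_t^\varepsilon\ge0$ strictly. Hence there are multipliers $m_t\ge0$, with $m_T=1$, such that $z$ maximizes $\sum_tm_tv_t^\varepsilon$ over $\mathcal K$, with value $\Gamma_\varepsilon$.

Let $p^t$ be the unique minimizer defining $v_t^\varepsilon(z)$, and let $\mathcal L(z',p)=\sum_tm_tR_t^\varepsilon(1,p^t;z')$. We claim that $z$ also maximizes $\mathcal L(\cdot,p)$ over $\mathcal K$. Given $z'\in\mathcal K$, let $p(\tau)$ be the minimizers at $(1-\tau)z+\tau z'$. Concavity gives
$$\Gamma_\varepsilon\ge(1-\tau)\mathcal L(z,p(\tau))+\tau\mathcal L(z',p(\tau))\ge(1-\tau)\Gamma_\varepsilon+\tau\mathcal L(z',p(\tau)).$$
Strong convexity gives $p(\tau)\to p$ as $\tau\downarrow0$, which proves the claim.

Define vectors in $\mathbb R^{T+1}$ by $w^*=(\sqrt{m_t})_t$ and $p_j^*=(\sqrt{m_t}\,p_j^t)_t$. They satisfy (1). Also $\mathcal L(\cdot,p)=\|w^*\|^2+\varepsilon\sum_j\|p_j^*\|^2-H$, where
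$$H(\alpha,\beta)=\sum_J\ell_j\left[\alpha_J\Big(\langle(p_j^*)_{\ge r},w^*-p_j^*\rangle-\varepsilon\Big)+\frac{\|(\alpha_Jw^*+\beta_Jp_j^*)_{[s,r)}\|^2}{4(\alpha_J+\beta_J)}\right].$$
The function $H$ is positively homogeneous, and $z$ minimizes it over the cone. Thus $H\ge0$ on $\mathcal K$ and $H(z)=0$. It follows that $\|w^*\|^2\le\Gamma_\varepsilon$, while $\|w^*_{\ge T}\|=1$. By Lemma 1, it remains to construct each $\varphi_j$.

*Type G.* Set one $\alpha_J$ to 1 and all other weights to zero. Then $H\ge0$ rearranges to $\|(w^*-2p_j^*)_{\ge r}\|^2\le\|w^*_{\ge s}\|^2-4\varepsilon$. Lemma 3 applies.

*Type S.* Number the worker's jobs in order, and use the notation of Lemma 2 with $p=p_j^*$. The bracket of job $i$ in $H$ equals
$$\max_{\xi_i}\,(\alpha_i\delta_i-\beta_i\eta_i)-\varepsilon\alpha_i,$$
and the maximizer lies in a fixed compact ball. The expression $\sum_i(\alpha_i\delta_i-\beta_i\eta_i)$ is linear in the weights and concave in $\xi$. By the minimax theorem, one choice of $\xi$ makes it nonnegative on the whole cone. Take $\alpha_i=1$, take $\beta_m=1$ for those $m>i$ with $\eta_m>0$, and set the other weights to zero. This gives
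$$\delta_i\ge\sum_{m>i}\max(\eta_m,0).\tag{8}$$

We still need $\eta_i\ge0$. The concave function $\delta_i$ of $\xi_i$ is maximized at $\xi^\circ=\frac12w^*_{[s_i,r_i)}$. We show below that $\eta_i(\xi^\circ)\ge0$. So whenever $\eta_i<0$, we can move $\xi_i$ toward $\xi^\circ$ until $\eta_i=0$. This preserves (8), and Lemma 2 then applies.

Suppose instead that $\eta_i(\xi^\circ)<0$. Testing the maximum at $\xi^\circ$ shows that the job's bracket is strictly larger for $\beta_i>0$ than for $\beta_i=0$. Since $z$ minimizes $H$, it has $\beta_i=0$. Fix $t\in[s_i,r_i)$. By optimality of $p^t$, the quantity
$$\frac1{\ell_l}\frac{\partial R_t^\varepsilon}{\partial p_l}=2\Big(\frac\varepsilon{\ell_l}+B_l(t)-\frac{\beta^2}{4(\alpha+\beta)}\Big)p_l^t-B_l(t)-\frac{\alpha\beta}{2(\alpha+\beta)}$$
is the same for every worker $l$. Here $\alpha,\beta$ belong to the running job of worker $l$, and are zero if it is idle.

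Some $p_l^t$ is negative because $\mu>0$, so the common value is negative. For $l=j$ we have $\beta=0$, which forces $p_j^t<\frac12$. Hence $\eta_i(\xi^\circ)=\frac14\sum_{t\in[s_i,r_i)}m_t(1-2p_j^t)\ge0$, a contradiction. □

Advance knowledge of the schedule is needed only to choose the *best* weights. The constraint $v_t\ge0$ involves only events up to tick $t$. Any server that maintains it online obtains (7), with unfinished jobs kept in the last sum of (4).

**Example 1.** *One Worker.* Take one worker of type S, with bounds $a,b$, $\kappa=b/a$, and one job per tick. Let $A_t$ be $b^2/(b-a)$ times the sum of the first $t$ weights $\alpha$, and take $\beta_J=B_J$. Then $v_t=0$ reads
$$4A_{t+1}(1+A_t/\kappa)=\big((1-1/\kappa)A_{t+1}-A_t\big)^2,$$
and $v_T=1+A_T/\kappa$. These are the recursion and the guarantee of the optimal method of Taylor and Drori [16].

### 2.4 Pipelined Workers

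Now suppose worker $j$ accepts a query at every tick and answers $d_j\ge1$ ticks later. This describes communication latency, or $d_j$ replicas working in rotation. Define the *prices*
$$\pi_G(\theta)=\frac{1-\theta}{2\theta},\qquad\pi_S(\theta)=\frac{(1-\theta)^2}{\theta(2-\theta)},\qquad\pi_Q(\theta)=\frac{(1-\theta)^2}{4\theta}.$$
Each decreases from $\infty$ to $0$ on $(0,1)$. Let $\pi_j$ be the price for the type of worker $j$.

**Theorem 2.** *For any latencies and any assignment of types G, S and Q, let $\rho\in(0,1)$ be the unique solution of*
$$\sum_{j=1}^n\ell_j\,\pi_j(\rho^{d_j})=\mu.\tag{9}$$
*Then $\rho^T\le\mathcal E\le C\rho^T$ for every $T$, where $C$ depends only on the curvature bounds, types and latencies. One linear method, independent of $T$, gives the upper bound.*

The term $\ell_j\pi_j(\rho^{d_j})$ is the lower curvature bound that worker $j$ would need to converge at rate $\rho$ on its own. The theorem says that these requirements add exactly.

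*Proof.* **One worker.** Fix $j$, and write $\theta=\rho^{d_j}$, $\pi=\pi_j(\theta)$ and $u^*=p_j^*+\pi w^*$. Let $x^-$ be an earlier query with known gradient $g^-=\nabla\varphi_j(x^-)$. Given a message $z$, the server sends the query $x$ below. When $g=\nabla\varphi_j(x)$ arrives, it forms the reply $z'$.

| Type | Query $x$ | Reply $z'$ | $c$ | $c'$ |
|---|---|---|---|---|
| G | $z$ | $\theta(x-2g)$ | $0$ | $2\theta$ |
| S | $\theta^2(x^--g^-)+\frac{2(1-\theta)}{2-\theta}z$ | $\theta z-\frac{1-\theta}{\pi}g$ | $\frac{\theta(1-\theta)}{2\pi}$ | $\frac{(2-\theta^2)(1-\theta)}{2\pi}$ |
| Q | $\theta(x^--2g^-)+\frac{1-\theta^2}2z$ | $\frac{2\theta}{1-\theta^2}(x-2g-\theta x^-)$ | $\frac{4\theta}{1-\theta^2}$ | $\frac{4\theta}{1-\theta^2}$ |

The rows are rearranged steps of gradient descent, triple momentum [18] and heavy ball [13]. In each row, $0\le c\le c'$ and $c'>0$. We claim that there is a function $M\ge0$, with $M(0)\le C\|w^*\|^2$, such that
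$$\|z'-(w^*-c'u^*)\|^2+M(x)\le\theta^2\Big(\|z-(w^*+cu^*)\|^2+M(x^-)\Big).\tag{10}$$

Substitution shows that each row is satisfied by $x=x^-=w^*$, $g=g^-=p_j^*$, $z=w^*+cu^*$ and $z'=w^*-c'u^*$. By linearity it is also satisfied by the deviations from these values, which we mark with tildes.

For type G, (10) is (2), with $M=0$.

For type S, expanding and using $(1-\theta)^2/\pi=\theta(2-\theta)$ gives
$$\|\tilde z'\|^2-\theta^2\|\tilde z\|^2=-\frac{\theta(2-\theta)}\pi\big\langle\tilde g(x),\tilde y(x)-\theta^2\tilde y(x^-)\big\rangle.$$
By (3), the inner product is at least $\psi(x)-\theta^2\psi(x^-)$. So we take $M=\theta(2-\theta)\psi/\pi$.

For type Q, we have $\tilde x-2\tilde g=U\tilde x$ for a fixed symmetric contraction $U$. Take $M(x)=\big(\frac{2\theta}{1-\theta^2}\big)^2(\|\tilde x\|^2-\|U\tilde x\|^2)$. Both sides of (10) then equal
$$\Big(\frac{2\theta}{1-\theta^2}\Big)^2\big(\|\tilde x\|^2-2\theta\langle\tilde x,U\tilde x^-\rangle+\theta^2\|\tilde x^-\|^2\big).$$

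**The method.** Restore the index $j$. By (1) and (9), $\sum_j\ell_ju_j^*=0$. The server keeps estimates $w_t$ and $u_{j,t}$ with $\sum_j\ell_ju_{j,t}=0$. Its message for worker $j$ is $z_{j,t}=w_t+c_ju_{j,t}$. Put
$$\lambda_j=\frac{\ell_j}{c_j+c_j'},\qquad e_j=\frac{c_j'^2-c_j^2}{1-\theta_j^2},\qquad D=\max_jd_j.$$

At tick 0 the server queries every worker at the origin. For $D\le t<2D$ it uses $w_t=0$, $x^-_{j,t}=0$ and
$$u_{j,t}=\nabla\varphi_j(0)-\frac{\sum_i\ell_i\nabla\varphi_i(0)}{\sum_i\ell_i}.$$
Since $\|\nabla\varphi_j(0)-p_j^*\|\le\|w^*\|$, these estimates are within $C\|w^*\|$ of $u_j^*$.

For $t\ge2D$, let $x^-_{j,t}$ be the query sent at tick $t-d_j$, and let $z_j'$ be its reply. The server takes $(w_t,u_t)$ to minimize
$$\sum_j\lambda_j\Big(\|w-c_j'u_j-z_j'\|^2+\theta_j^2e_j\|u_j-u_{j,t-d_j}\|^2\Big)\quad\text{subject to}\quad\sum_j\ell_ju_j=0.\tag{11}$$
The quadratic part of (11) is positive definite on the constraint space. Indeed, it vanishes only if $u_j=w/c_j'$ for all $j$, and the constraint then forces $w=0$.

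**Upper bound.** Our choice of $\lambda_j$ and $e_j$ gives the identity
$$\lambda_j\big(\|w+c_ju\|^2+e_j\|u\|^2\big)=\lambda_j\big(\|w-c_j'u\|^2+\theta_j^2e_j\|u\|^2\big)+2\ell_j\langle w,u\rangle.\tag{12}$$
On the constraint space, the last terms sum to zero over $j$. Define
$$W_{j,t}=\lambda_j\Big(\|z_{j,t}-w^*-c_ju_j^*\|^2+e_j\|u_{j,t}-u_j^*\|^2+M_j(x^-_{j,t})\Big).$$

By (12), the sum $\sum_jW_{j,t}$ without its $M$ terms is the quadratic part of (11), evaluated at $(w_t-w^*,u_t-u^*)$. As in (6), this is at most the value of (11) at $(w^*,u^*)$. Applying (10) gives
$$\sum_jW_{j,t}\le\sum_j\rho^{2d_j}W_{j,t-d_j}.$$
Hence
$$\Lambda_t=\sum_j\sum_{i=t-d_j+1}^t\rho^{-2i}W_{j,i}$$
is nonincreasing for $t\ge2D-1$. The initialization gives $\Lambda_{2D-1}\le C\|w^*\|^2$, and positive definiteness gives $\|w_t-w^*\|^2\le C\rho^{2t}\Lambda_t$. For $T<2D$, output the origin and enlarge $C$.

**Lower bound.** Fix $0<\rho_0<\rho$ and let $w^*=(\rho_0^t)_{t\ge0}$. Then $\lambda=\mu/\sum_j\ell_j\pi_j(\rho_0^{d_j})$ is less than 1. For worker $j$, now write $d=d_j$, $\theta=\rho_0^d$ and $\pi=\pi_j(\theta)$. We construct $\varphi_j$ with
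$$\nabla\varphi_j(w^*)=-\lambda\pi w^*,\qquad\nabla\varphi_j(V_s)\subset V_{s+d}\quad(0\le s\le T).$$
Then (1) holds, and Lemma 1 gives $\mathcal E\ge\rho_0^T$. Letting $\rho_0\uparrow\rho$ completes the proof.

*Type G.* Lemma 3 applies because $(1+2\lambda\pi)\theta<1$.

*Type Q.* Take $\varphi_j(x)=\frac\lambda8\sum_{t\ge0}(x_t-x_{t-d})^2$, where $x_t$ denotes the constant $\rho_0^t$ for $t<0$. Its Hessian lies between $0$ and $I$. Its gradient at $w^*$ is $\frac\lambda4(2-\theta-\theta^{-1})w^*=-\lambda\pi w^*$.

*Type S.* First apply Lemma 2 to the point $(\theta^i)_{i\ge0}$, the gradient $-\pi(\theta^i)_{i\ge0}$ and the intervals $[i,i+1)$ for $0\le i\le T$. Let the only nonzero entry of $\xi_i$ be $\zeta\theta^i$, where $\zeta=(1-\theta)/(2-\theta)$. Since $\zeta+\pi=\zeta/\theta$ and $\pi(1+\pi)\theta^2=\zeta^2$,
$$\eta_i=\zeta^2\theta^{2i-1},\qquad\delta_i=\frac{\zeta^2\theta^{2i+1}}{1-\theta^2}\ge\sum_{m>i}\eta_m.$$
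Let $\varphi$ be the resulting function. Place one scaled copy on each residue class modulo $d$:
$$\varphi_j(x)=\lambda\sum_{i=0}^{d-1}\rho_0^{2i}\,\varphi\big(\rho_0^{-i}(x_i,x_{i+d},x_{i+2d},\dots)\big).$$
The copies use disjoint coordinates, so $\varphi_j$ has type S and both required properties. □

The server can hold early answers until they are due. So $\rho$ is also the optimal worst-case rate when the delays vary unpredictably, with those of worker $j$ at most $d_j$.

**Example 2.** *Ridge Regression.* Let $f(w)=\sum_j\|X_jw-y_j\|^2+\eta\|w\|^2$, where worker $j$ holds $(X_j,y_j)$. Write $\rho=e^{-\gamma}$. Equation (9) becomes
$$\sum_j\|X_j\|_{\rm op}^2\sinh^2(\gamma d_j/2)=\eta.$$
No algorithm has a better rate on all quadratics with these curvature bounds.

**Example 3.** *Limiting Cases.* Suppose all workers have the same type. If all $d_j=1$, then (9) gives the classical rates with $\kappa=\sum_jb_j/\mu$. For arbitrary fixed latencies and $\mu\to0$, it gives the last column below.

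| Type | $\rho$ without staleness | $\gamma=-\ln\rho$ as $\mu\to0$ |
|---|---|---|
| G | $\frac{\kappa-1}{\kappa+1}$ | $\sim2\mu/\sum_j\ell_jd_j$ |
| S | $1-\frac1{\sqrt\kappa}$ | $\sim\sqrt{\mu/\sum_j\ell_jd_j^2}$ |
| Q | $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ | $\sim2\sqrt{\mu/\sum_j\ell_jd_j^2}$ |

Outside this limit, these moments do not determine $\gamma$ even up to a constant. Since $\pi_j\ge\pi_Q$, equation (9) implies $\gamma\le d_j^{-1}\ln(2+4\mu/\ell_j)$ for every $j$. A worker with $\ell_j=\mu/d_j^2$ adds at most $\mu$ to either moment, yet it forces $\gamma\to0$ as $d_j\to\infty$.

## 3 Extension to SGD

The pipelined method keeps its rate under noise, down to a noise floor.

**Theorem 3.** *Suppose each returned gradient has an error with second moment at most $\sigma^2$. Then the method of Theorem 2 satisfies*
$$(\mathbf E\|w_t-w^*\|^2)^{1/2}\le C(\rho^t\|w^*\|+\sigma).$$
*If the errors have mean zero and all workers have type Q, then also $\|\mathbf E[w_t-w^*]\|\le C\rho^t\|w^*\|$.*

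*Proof.* A query formed from $z$ and a noisy $g^-$ equals the query formed from the exact $g^-$ and a shifted message $\hat z$. Define $W_{j,t}$ using $\hat z$. In root mean square, $\hat z-z$ is $O(\sigma)$. So is the difference between the actual reply and the exact reply to $\hat z$.

If tick $t$ used exact replies and unshifted new messages, the proof of Theorem 2 would give $\Lambda_t\le\Lambda_{t-1}$. The solution of (11) is linear in its data. Hence the errors move each vector inside a squared norm of $W_{j,t}$ by $O(\sigma)$, and they leave its $M$ term unchanged. Minkowski's inequality gives
$$(\mathbf E\Lambda_t)^{1/2}\le(\mathbf E\Lambda_{t-1})^{1/2}+C\rho^{-t}\sigma.$$

Initially $(\mathbf E\Lambda_{2D-1})^{1/2}\le C(\|w^*\|+\sigma)$. Also $(\mathbf E\|w_t-w^*\|^2)^{1/2}\le C\rho^t(\mathbf E\Lambda_t)^{1/2}+C\sigma$. Summing the geometric series proves the first claim. For type Q every update is affine, so the means follow the noiseless method. □

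## 4 The Optimal Fraction of Staleness

We return to serial workers and allow one step of staleness, as in [19]. All workers have type S. *Fast* workers run jobs on $[t,t+1)$ for every $t$. *Slow* workers run jobs on $[2i,2i+2)$ for every $i$. Let $\ell=\sum_j\ell_j$, and let $q$ be the slow workers' share of $\ell$. Write $\mathcal E_T$ for the minimax error at horizon $T$, and put
$$\chi(q)=1+3q+\tfrac13q(1-q).$$

**Theorem 4.** *As $\mu/\ell\to0$, both the lower and the upper limit of $-T^{-1}\ln\mathcal E_T$, taken as $T\to\infty$, equal*
$$(1+o(1))\sqrt{\frac{\mu}{\ell\,\chi(q)}}.$$

*Proof.* Let $d_j\in\{1,2\}$ be the job length of worker $j$, and fix $0<\varepsilon<1/2$. All $O(\cdot)$ terms below are uniform in time.

**Upper bound on the error.** Define $\gamma$ by $\mu=\gamma^2\ell(\chi+\varepsilon)$. Choose weights with $B_J+\alpha_J=e^{2\gamma r}$ and $\beta_J=B_J$. For $t\ge2$, a worker with running job $J$ contributes to $R_t(1,p)$ the amount
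$$\ell_j\Big[\Big(B_J-\frac{B_J^2}{4A_J}\Big)p_j^2-\Big(B_J+\frac{\alpha_JB_J}{2A_J}\Big)p_j-\frac{\alpha_J^2}{4A_J}\Big].$$
Here $B_J=e^{2\gamma s}$ and $A_J=e^{2\gamma(s+d_j)}$. Let $o_j=0$ for fast workers and $o_j=(-1)^t$ for slow ones. Expanding and using $\sum_j\ell_jp_j=-\mu$ gives
$$\frac{R_t(1,p)-1}{e^{\gamma(2t+1)}}=\mu+\sum_j\ell_j\Big[\big(\tfrac34+O(\gamma)\big)p_j^2-\big(\gamma o_j+O(\gamma^2)\big)p_j-\gamma^2d_j^2+O(\gamma^3)\Big].$$

The $\ell_j$-weighted variance of $o_j$ is $q(1-q)$. The constrained minimum of the right side is therefore
$$\mu-\gamma^2\ell\big(1+3q+\tfrac13q(1-q)\big)+O(\gamma^3\ell)=\gamma^2\ell(\varepsilon+O(\gamma)),$$
which is positive for small $\gamma$.

Removing jobs that end after $T$ only increases $R_t$. The values $v_0,v_1$ are finite, and each $v_t-1$ is positively homogeneous in the weights. Scaling all weights by a small constant, independent of $T$, thus makes them feasible. It leaves $v_T\ge ce^{2\gamma T}$ for some $c>0$. Theorem 1 gives $\mathcal E_T\le Ce^{-\gamma T}$.

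**Lower bound on the error.** Now define $\gamma$ by $\mu=\gamma^2\ell(\chi-\varepsilon)$, and let $w_t^*=e^{-\gamma t}$. Set
$$\begin{aligned}u_j&=-\tfrac23q,&c_j&=1-\tfrac34u_j^2&&\text{for fast workers},\\u_j&=\tfrac23(1-q),&c_j&=4+u_j-\tfrac34u_j^2&&\text{for slow workers}.\end{aligned}$$
Then $\sum_j\ell_ju_j=0$ and $\sum_j\ell_jc_j=\ell\chi$. So (1) holds for
$$(p_j^*)_t=\big((-1)^tu_j\gamma-(c_j-\varepsilon)\gamma^2\big)w_t^*.$$

In Lemma 2, give each $\xi_i$ the entries $\gamma\big(d_j+(-1)^tu_j/2\big)w_t^*$ on its interval. Coordinate $t$ contributes $\gamma^2\big(d_j^2-u_j^2/4+O(\gamma)\big)e^{-2\gamma t}$ to $\eta_i$. Hence $\eta_i>0$ for small $\gamma$.

We may extend the schedule to infinity, since this only increases $\sum_{m>i}\eta_m$. For a job on $[s,r)$, summing the geometric series gives
$$\frac{\delta_i-\sum_{m>i}\eta_m}{\gamma e^{-2\gamma r}}=\sum_{t=s}^{r-1}\Big(d_j+\frac{(-1)^tu_j}2\Big)+\frac{(-1)^ru_j}2-\frac{c_j-\varepsilon+d_j^2+\frac34u_j^2}2+O(\gamma).$$
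The first two terms add up to $1$ for a fast worker and to $4+u_j/2$ for a slow one. In both cases the right side is $\varepsilon/2+O(\gamma)$, which is positive for small $\gamma$. Lemmas 2 and 1 give $\mathcal E_T\ge e^{-\gamma T}$. Since $\varepsilon$ was arbitrary, the theorem follows. □

**Example 4.** *Choosing $k$.* Suppose the $\ell_j$ are equal and the workers need times $\tau_1<\dots<\tau_n$ per gradient. Waiting for the first $k$ gives ticks of length $\tau_k$. If $\tau_n\le2\tau_k$, the other workers are one step stale. Letting $\epsilon\to0$ and then $\mu/\ell\to0$, the optimal time to reach relative error $\epsilon$ is
$$(1+o(1))\,\tau_k\sqrt{\chi(1-k/n)}\,\sqrt{\ell/\mu}\,\ln(1/\epsilon).$$
The best such $k$ therefore minimizes $\tau_k\sqrt{\chi(1-k/n)}$. For instance, take $n=16$ with the following times.

| $k$ | Stale fraction | $\tau_k$ | $\tau_k\sqrt\chi$ |
|---|---|---|---|
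| 16 | 0% | 1.50 | 1.500 |
| 12 | 25% | 1.00 | 1.346 |
| 8 | 50% | 0.95 | 1.527 |

Here 25% staleness helps and 50% hurts, even with the best possible algorithm for each schedule. This is the pattern reported in [19]. The agreement is only qualitative, because those experiments train neural networks on replicated data.

## 5 Conclusion and Future Work

We determined the exact minimax error and optimal weights for every serial schedule, under both generalized curvature and smooth strong convexity. For pipelined workers, we found the exact linear rate for any latencies and any mixture of the three types. For one-step staleness, we found the sharp asymptotic cost of a fixed stale fraction, which determines how many workers to wait for.

The lower bounds concern deterministic algorithms in high dimension with exact gradients. The following questions remain open:

- What is the exact cost of not knowing a serial schedule in advance?
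- Is there an analogue of program (5) that is exact for quadratics, or for overlapping jobs at a finite horizon?
- Which weights are exactly optimal when gradient noise dominates the error?
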